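\documentclass[11pt,reqno]{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Penrose's square-root law for interacting states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kirsch showed that if the states of a union vote independently of each other, the council weights which best reproduce the popular vote are the expected margins of the states. We determine these fair weights when voters interact across borders. The voters form a ferromagnetic Ising system on an arbitrary network, with bounded total coupling per voter and bounded susceptibility. The number, sizes and shapes of the states are arbitrary. We give a formula for the fair weights which involves only the covariances of the margins. Its relative error in the Euclidean norm is $O(1/n)$, where $n$ is the smallest population, and this order is optimal. For large, weakly correlated states we find the first correction to Kirsch's rule, state by state. It follows that the square-root law holds for lattice states with short borders at every subcritical coupling. It also holds, up to constant factors, for large states on every network with total coupling per voter at most $J<1/2$. For some $J<1$ it can fail.
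\end{abstract}

\maketitle

\section{Introduction}

Many unions of states take their decisions in a council. Every state sends one delegate, who follows the majority at home and casts a block of votes. Since the states differ in size, the union has to decide how large these blocks should be.

The classical answer goes back to Penrose \cite{Pen}, see also \cite{FM}: a state should count in proportion to the square root of its population. This rests on the assumption that all citizens vote independently. Kirsch \cite{K} calls weights \emph{fair} if they bring the vote in the council as close as possible, in mean square, to the popular vote. His main theorem allows any dependence inside a state. It says that the fair weight of a state is the expected margin of its majority, provided that \emph{different states are independent}.

Opinions, however, do not stop at borders. People have neighbors, colleagues and relatives abroad. In this paper we ask what the fair weights are when the states are merely regions drawn on one network of voters.

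Dependent states have been studied in two families of models. Kirsch and Langner \cite{KL} and Kirsch and Toth \cite{KT1} treat a belief common to the whole union. Kirsch and Toth \cite{KT2} treat the mean field model with several groups; this is the work closest to ours. For weak interaction they obtain the limit of the fair weights from a central limit theorem. In all these models the voters of a state are exchangeable, and the limit is taken with a fixed number of states of comparable size. Grimmett \cite[Appendix B]{G1} carries Kirsch's discussion of the margin of a single state over to the lattice Ising model.

Our main result, Theorem \ref{th:main}, needs no symmetry among the voters. It holds on every ferromagnetic network with bounded couplings and bounded susceptibility, and for every division into states. It gives the vector of fair weights up to a relative error of order $1/n$, where $n$ is the smallest population. The constant depends neither on the number of states nor on the ratios of their sizes. If the states are large and weakly correlated, the theorem yields
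\[
\text{fair weight of }\nu\;\approx\;(\text{expected margin of }\nu)\cdot\Big(1+\big(1-\tfrac2\pi\big)\,\eta_\nu\Big).
\]
Here $\eta_\nu$ is the covariance of the vote in state $\nu$ with the vote in the rest of the union, divided by its variance. The error is a small multiple of $\eta_\nu$, so for independent states we get back Kirsch's rule exactly.

A central limit theorem, such as \cite{New}, or a Berry--Esseen bound, such as \cite{GP}, is not enough for this. Such results control the correlation of two delegates at best up to an \emph{absolute} error. This error may exceed the correlation itself, and it adds up over the states. We prove that the correlation has its Gaussian value up to a small \emph{relative} error, however weak it is (Theorem \ref{th:corr}). The key step is to write the joint characteristic function of two margins as a determinant, using the theorems of Lee--Yang and Helton--Vinnikov.

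Section \ref{sec:model} describes the general model. It also extends Kirsch's theorem, with arbitrary behavior inside the states, to a simple kind of positive dependence. Section \ref{sec:net} contains the main result, and Section \ref{sec:sqrt} its consequences for the square-root law. The proofs are in the appendices (Sections \ref{app1} to \ref{app3}).

\section{The general model}\label{sec:model}

Let $V$ be a finite set of voters. The vote of $i\in V$ is a random variable $X_i\in\{-1,1\}$. The joint law $\P$ is a \emph{voting measure}, that is, it is invariant under reversing all votes.

The set $V$ is divided into nonempty states $\Lambda_1,\dots,\Lambda_M$ with populations $N_\nu=|\Lambda_\nu|$. We put
\[
n=\min_\nu N_\nu,\qquad S_\nu=\sum_{i\in\Lambda_\nu}X_i,\qquad P=\sum_\nu S_\nu .
\]
The delegate of state $\nu$ votes $\chi_\nu=\sgn S_\nu$. Ties are broken by independent fair coins.\footnote{In \cite{K} a tie counts as `no'. For odd populations there is no difference.} The weights $w=(w_1,\dots,w_M)\in\mathbb R^M$ are \emph{fair} if they minimize
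\[
\E\Big(\big(P-\sum_\nu w_\nu\chi_\nu\big)^2\Big).
\]
This is equivalent to the linear system
\begin{equation}\label{eq:normal}
Aw=b,\qquad A_{\mu\nu}=\E(\chi_\mu\chi_\nu),\qquad b_\nu=\E(\chi_\nu P).
\end{equation}
As is stressed in \cite{KT1,KT2}, the difficulty is to evaluate $A$ and $b$. We write
\[
m_\nu=\E|S_\nu|,\qquad \sigma_\nu^2=\E(S_\nu^2),\qquad \Gamma_\nu=\sum_{\mu\ne\nu}\E(S_\mu S_\nu).
\]
Theorem 2.1 of \cite{K} says that $w_\nu=m_\nu$ for independent states.\footnote{The weights in \cite{K} carry a common factor $\frac12$, which does not change the voting system. The minimizer itself is $m_\nu$, see \cite{KL}.}

We say that the states are \emph{monotonically dependent} if for all $\mu\ne\nu$ both $\E(S_\mu\mid S_\nu=s)$ and $\E(\chi_\mu\mid S_\nu=s)$ are nondecreasing in $s$.

\begin{theorem}\label{th:mono}
Suppose that the states are monotonically dependent and that $\Gamma_\nu<m_\nu^2$ for all $\nu$. Then the fair weights are unique and positive, and
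\[
|w_\nu-m_\nu|\le \Gamma_\nu/m_\nu\qquad\text{for all }\nu .
\]
\end{theorem}

Independent states are monotonically dependent with $\Gamma_\nu=0$, so this contains Kirsch's theorem. More generally, take arbitrary voting measures in the states and weight their product by $\exp(\sum_{\mu<\nu}L_{\mu\nu}S_\mu S_\nu)$ with $L_{\mu\nu}\ge0$. Conditioning on $S_\nu=s$ then acts on the other margins as a field which increases with $s$, and the FKG inequality gives monotone dependence.

The hypothesis may fail as soon as \emph{individual} voters interact across a border. Suppose that a state has three voters. Two of them almost always agree, and only the third has a link abroad. Then $S_\nu=3$ indicates approval abroad, while $S_\nu=1$ indicates rejection. Networks therefore need a different argument.

\section{Voters on a network}\label{sec:net}

Let $J_{ij}=J_{ji}\ge0$, with $J_{ii}=0$, measure the tendency of the voters $i$ and $j$ to agree. We consider the ferromagnetic voting measure
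\begin{equation}\label{eq:ising}
\P(X=x)=\mathcal Z^{-1}\exp\Big(\sum_{\{i,j\}}J_{ij}\,x_ix_j\Big).
\end{equation}
The couplings need not be related to the borders in any way. We call the network \emph{$K$-bounded} if for every voter $i$
\begin{equation}\label{eq:K}
\sum_{j\in V}J_{ij}\le K\qquad\text{and}\qquad\sum_{j\in V}\E(X_iX_j)\le K .
\end{equation}
The second sum is the susceptibility at $i$. Since $\E(X_iX_j)\ge0$, we have $N_\nu\le\sigma_\nu^2\le KN_\nu$.

\medskip\noindent\textbf{Examples:} The following networks are $K$-bounded (see Section \ref{sec:tools}).
\begin{enumerate}
\item[(a)] Any network with $\sum_jJ_{ij}\le J<1$ for all $i$, with $K=1/(1-J)$. This includes the whole square-root regime of the mean field model in \cite{K}.
\item[(b)] The nearest neighbor Ising model on any finite subset of $\Z^d$, with a coupling $J$ below the critical value $J_c(d)$. Here $K$ depends only on $d$ and $J$.
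\item[(c)] The model of \cite{KT2} in its weak interaction regime, if its couplings are nonnegative. Here $J_{ij}=\widetilde J_{\mu\nu}/\sqrt{N_\mu N_\nu}$ for distinct $i\in\Lambda_\mu$, $j\in\Lambda_\nu$, with $\|\widetilde J\|<1$. One can take $K=\sqrt{|V|/n}\,/(1-\|\widetilde J\|)$.
\end{enumerate}

We set
\[
\rho_{\mu\nu}=\frac{\E(S_\mu S_\nu)}{\sigma_\mu\sigma_\nu},\qquad \eta_\nu=\frac{\Gamma_\nu}{\sigma_\nu^2},\qquad\eta=\max_\nu\eta_\nu,
\]
and define $g=(g_1,\dots,g_M)$ by
\begin{equation}\label{eq:g}
\sum_{\mu=1}^M\arcsin(\rho_{\nu\mu})\;g_\mu=\sqrt{\frac\pi2}\;\sum_{\mu=1}^M\rho_{\nu\mu}\,\sigma_\mu\qquad(\nu=1,\dots,M).
\end{equation}
These weights would be fair if the margins were jointly Gaussian. For the mean field model, the limiting form of this system is the one studied in \cite{KT2}. We denote the Euclidean norm by $\|\cdot\|$.

\begin{theorem}\label{th:main}
For every $K$ there is a constant $C$ with the following property. For every $K$-bounded ferromagnetic network and every division into states, the systems \eqref{eq:normal} and \eqref{eq:g} have unique solutions $w$ and $g$, and:
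\begin{enumerate}
\item $\displaystyle\|w-g\|\le\frac Cn\,\|g\|$.
\item $\displaystyle\sum_\nu(w_\nu-m_\nu)^2\le C\sum_\nu\eta_\nu^2\,m_\nu^2$.
\item If $(1-\eta)\,n\ge C$, then every state satisfies
\[
\frac{1-\eta}2\,m_\nu\le w_\nu\le2m_\nu,\qquad |w_\nu-g_\nu|\le\frac{C\,\sigma_\nu}{(1-\eta)\,n},
\]
and
\begin{equation}\label{eq:first}
\Big|\,\frac{w_\nu}{m_\nu}-1-\Big(1-\frac2\pi\Big)\eta_\nu\Big|\le C\,\eta_\nu\Big(\eta+\frac1n\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Parts (1) and (2) do not assume that the interaction across borders is weak. It may be the only interaction present.
\item The order $1/n$ cannot be improved. For independent voters and odd $N_\nu$, Stirling's formula gives $w_\nu/g_\nu=1+\frac1{4N_\nu}+O(N_\nu^{-2})$.
\item The bound on the susceptibility cannot be dropped. For a single mean field state with $J>1$, the ratio $|S_1|/N_1$ tends to a positive constant (see \cite{K}). Hence $w_1\sim\sigma_1$, while $g_1=\sqrt{2/\pi}\,\sigma_1$.
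\end{enumerate}
\end{remarks}

The theorem rests on the following evaluation of the entries of \eqref{eq:normal}. For Gaussian variables the first identity, without error term, is Sheppard's formula.

\begin{theorem}\label{th:corr}
On a $K$-bounded ferromagnetic network we have for all $\mu,\nu$
\begin{align}
\E(\chi_\mu\chi_\nu)&=\frac2\pi\arcsin(\rho_{\mu\nu})\,\Big(1+O\Big(\frac1{N_\mu}+\frac1{N_\nu}\Big)\Big),\label{eq:cc}\\
\E(\chi_\nu S_\mu)&=\sqrt{\frac2\pi}\;\rho_{\mu\nu}\,\sigma_\mu\,\Big(1+O\Big(\frac1{N_\nu}\Big)\Big).\label{eq:cs}
\end{align}
The implied constants depend only on $K$. In particular,
\begin{equation}\label{eq:m}
m_\nu=\sqrt{2/\pi}\;\sigma_\nu\,\big(1+O(1/N_\nu)\big).
\end{equation}
\end{theorem}

\section{The square-root law}\label{sec:sqrt}

We first let the voters live on a map. Let $V\subset\Z^d$ be finite, and let nearest neighbors be coupled with strength $J<J_c(d)$, whether or not a border runs between them. Let $\kappa<\infty$ be the susceptibility of the infinite lattice. We write $|\partial\Lambda|$ for the number of edges of $\Z^d$ which leave $\Lambda$.

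\begin{theorem}\label{th:lattice}
Let $J<J_c(d)$. There are $c,C>0$, depending only on $d$ and $J$, such that the following holds. If $|\partial\Lambda_\nu|\le cN_\nu$ for all states, then for all states
\[
\Big|\,\frac{w_\nu}{\sqrt{2\kappa N_\nu/\pi}}-1\Big|\le C\,\frac{|\partial\Lambda_\nu|}{N_\nu}.
\]
\end{theorem}

Thus Penrose's law holds in the whole subcritical phase, for any number of states. The error for a state is controlled by its own border.

Next we allow arbitrary networks and arbitrary borders. For independent mean field states, the square-root law holds for all $J<1$ by \cite{K}. With interaction across borders this is no longer the right threshold.

\begin{theorem}\label{th:half}
Consider ferromagnetic networks with $\sum_jJ_{ij}\le J$ for all $i$.
\begin{enumerate}
\item If $J<\frac12$, there are $c,C,n_0>0$, depending only on $J$, such that
\[
c\sqrt{N_\nu}\le w_\nu\le C\sqrt{N_\nu}\qquad\text{for all }\nu
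\]
on every such network and for every division into states with $n\ge n_0$.
\item For some $J<1$ there are such networks, with a fixed number of states and arbitrarily large $n$, on which the largest state has a negative fair weight.
\end{enumerate}
\end{theorem}

Negative weights were found in \cite{KT2} for antagonistic groups, and in \cite{KT1} for certain common beliefs. In part (2) they come from subcritical, purely cooperative pair interactions.

\section{Conclusions}

On a $K$-bounded ferromagnetic network with large states, one does not need to know the network in order to find the fair weights. The covariances of the states' margins suffice, and these can be estimated from past votes. If the states are weakly correlated, the expected margins are nearly fair, and \eqref{eq:first} gives the correction. If they are strongly correlated, the square-root law may be wrong even in sign, while \eqref{eq:g} remains valid.

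Theorem \ref{th:main} does not cover negative couplings, or networks at and beyond the critical point. We have not tried to optimize its constant, and we do not know the best value in place of $\frac12$ in Theorem \ref{th:half}.

\section{Appendix 1: Proofs for Section \ref{sec:model}}\label{app1}

Suppose that all $m_\nu$ are positive and write $w_\nu=m_\nu(1+\eps_\nu)$. Then \eqref{eq:normal} becomes
\begin{equation}\label{eq:eps}
\eps_\nu+\sum_{\mu\ne\nu}B_{\nu\mu}\,\eps_\mu=\alpha_\nu-\beta_\nu,
\end{equation}
where
\[
B_{\nu\mu}=A_{\nu\mu}\frac{m_\mu}{m_\nu},\qquad\beta_\nu=\sum_{\mu\ne\nu}B_{\nu\mu},\qquad\alpha_\nu=\frac1{m_\nu}\sum_{\mu\ne\nu}\E(\chi_\nu S_\mu).
\]

\begin{lemma}\label{lem:dom}
If all $B_{\nu\mu}\ge0$ and all $\beta_\nu<1$, then \eqref{eq:eps} has a unique solution, and
\[
\max_\nu|\eps_\nu|\le\max_\nu\frac{|\alpha_\nu-\beta_\nu|}{1-\beta_\nu},\qquad|\eps_\nu-(\alpha_\nu-\beta_\nu)|\le\beta_\nu\max_\mu|\eps_\mu| .
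\]
\end{lemma}

\begin{proof}
The system is strictly diagonally dominant. The second bound is read off from \eqref{eq:eps}. Applying it to an index which maximizes $|\eps_\nu|$ gives the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mono}]
Let $\mu\ne\nu$ and let $Y$ be $S_\mu$ or $\chi_\mu$. The function $f(s)=\E(Y\mid S_\nu=s)$ is odd and nondecreasing. Chebyshev's inequality for monotone functions gives
\[
0\le m_\nu\,\E(\chi_\nu Y)=\E|S_\nu|\;\E f(|S_\nu|)\le\E\big(|S_\nu|\,f(|S_\nu|)\big)=\E(S_\nu Y).
\]
In particular $\Gamma_\nu\ge0$, so $m_\nu>0$. Using the inequality once for each of the two states, we get
\[
0\le m_\mu\,\E(\chi_\mu\chi_\nu)\le\E(S_\mu\chi_\nu)\le\E(S_\mu S_\nu)/m_\nu .
\]
Hence $B_{\nu\mu}\geq0$ and $\beta_\nu\le\alpha_\nu\le\Gamma_\nu/m_\nu^2<1$. Lemma \ref{lem:dom} yields first $\max_\mu|\eps_\mu|\le1$ and then $|\eps_\nu|\le\alpha_\nu$.
\end{proof}

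\section{Appendix 2: Proofs for Section \ref{sec:net}}\label{app2}

In this section the positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $K$. They may change from line to line.

\subsection{Tools}\label{sec:tools}

For $W\subset V$ let $\P_W$ be the model \eqref{eq:ising} with the voters outside $W$ deleted. For a field $h\ge0$ let $\langle\cdot\rangle_{W,h}$ be the expectation under $\P_W$ weighted by $\exp(\sum_j h_jX_j)$. By Griffiths' inequalities (see \cite{FV}), $\langle X_j\rangle_{W,h}$ and $\langle X_jX_k\rangle_{W,h}$ are nonnegative and increase with $W$, $h$ and the couplings. So $\P_W$ is again $K$-bounded. By the GHS inequality \cite{GHS}, covariances decrease with $h\ge0$. Hence
\begin{equation}\label{eq:ghs}
0\le\frac{\partial}{\partial h_k}\langle X_j\rangle_{W,h}\le\E(X_jX_k).
\end{equation}

This settles the examples. Conditioning on $X_i=1$ creates the field $h_k=J_{ik}$ on $V\setminus\{i\}$. So the matrix $G=(\E X_iX_j)$ satisfies $G\le\Id+\mathbf JG$ entrywise, where $\mathbf J=(J_{ij})$. In (a) and (c) iteration gives $G\le\sum_{k\ge0}\mathbf J^k$. The row sums of $\mathbf J^k$ are at most $J^k$ in (a) and at most $\|\widetilde J\|^k\sqrt{|V|/n}$ in (c). Example (b) follows from Griffiths' inequalities and the exponential decay of correlations on $\Z^d$ for $J<J_c(d)$ \cite{ABF}.

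We use the \emph{random cluster representation}, see \cite[Chapters 1 and 3]{G2}. Each pair $e=\{i,j\}$ is an edge, which is open ($\omega_e=1$) or closed. With $p_e=1-e^{-2J_{ij}}$, the configuration $\omega$ has probability proportional to
\[
2^{\#\text{clusters}}\prod_ep_e^{\omega_e}(1-p_e)^{1-\omega_e}.
\]
We need two standard facts.
\begin{enumerate}
\item[(R1)] Giving every cluster an independent fair sign produces votes with law $\P$. We write $\P$ and $\E$ also for the joint law. In particular $\E(X_iX_j)=\P(i\leftrightarrow j)$, and for real $\theta_j$
\[
\E\cos\Big(\sum_j\theta_jX_j\Big)=\E\prod_{\cC}\cos\theta(\cC),\qquad\theta(\cC)=\sum_{j\in\cC}\theta_j .
\]
\item[(R2)] Given the states of some edges, the other edges form a random cluster model in which the vertices joined by the given open edges are identified. This law is stochastically increasing in the given states. It is dominated by independent percolation with parameters $p_e$.
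\end{enumerate}
By (R2) each voter is isolated with probability at least $e^{-2K}$. Since $\E(\sum_j\theta_jX_j)^2=\E\sum_\cC\theta(\cC)^2$, this and \eqref{eq:K} give
\begin{equation}\label{eq:var}
e^{-2K}\sum_j\theta_j^2\le\E\Big(\sum_j\theta_jX_j\Big)^2\le K\sum_j\theta_j^2 .
\end{equation}

Finally, we use two theorems on zeros of polynomials.
\begin{enumerate}
\item[(LY)] (Lee--Yang \cite{LY}.) Under \eqref{eq:ising}, $\E\prod_{j\in V}(1+\mathrm i\,x_jX_j)\ne0$ whenever all $x_j$ have positive imaginary part. This is the circle theorem after a M\"obius transformation of each variable.
\item[(HV)] (Helton--Vinnikov \cite{HV}, in the form given in \cite{BB}.) Let $q(x,y)$ be a real polynomial which does not vanish when $x$ and $y$ both have positive imaginary part. Then $q=\pm\det(A_0+xA_1+yA_2)$ with real symmetric matrices, of which $A_1$ and $A_2$ are positive semidefinite.
\end{enumerate}

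\subsection{Clusters and zeros}

Our first two lemmas are known in special geometries. See \cite{Hut} for cluster sizes on transitive graphs, and \cite{Ott} for analyticity in the field on $\Z^d$. We need them with constants which depend on $K$ alone. Let $\cC_i$ be the cluster of $i$.

\begin{lemma}\label{lem:tail}
$\P(|\cC_i|\ge k)\le Ce^{-ck}$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Put $\Phi(W,h)=\sum_{j\in W}\langle X_j\rangle_{W,h}$. This function increases with $W$ and $h$. By \eqref{eq:ghs} it is $K$-Lipschitz in $h\ge0$ for the $\ell^1$-norm. For $\cA\subset V$ put $h_\cA(j)=\sum_{a\in\cA}J_{aj}$, so that $\|h_\cA\|_1\le K|\cA|$.

We explore $\cC_i$, keeping a set $\cD$ of finished vertices and a set $\cA$ of active ones. We write $W=V\setminus(\cD\cup\cA)$ and start with $\cD=\emptyset$, $\cA=\{i\}$. In each step we pick $a\in\cA$ and reveal all remaining edges at $a$. Let $\cB\subset W$ be the set of new vertices joined to $a$ by an open edge. We move $a$ to $\cD$ and add $\cB$ to $\cA$. Once $\cA$ is empty nothing changes any more.

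Let $Z_k$ be the conditional expectation of $|\cC_i|$ after $k$ steps. This is a martingale with $Z_0\le K$. By (R1) and (R2),
\[
Z_k=|\cD|+|\cA|+\Phi(W,h_\cA).
\]
Its increment in one step is
\[
\xi=|\cB|+\Phi\big(W\setminus\cB,\,h_{(\cA\setminus\{a\})\cup\cB}\big)-\Phi(W,h_\cA).
\]
Monotonicity and the Lipschitz bound give $\xi\le(1+K^2)|\cB|$. Fixing the votes in $\cB$ to be $+1$ raises all expected votes, so $|\cB|+\Phi(W\setminus\cB,h_{\cA\cup\cB})\ge\Phi(W,h_\cA)$. Removing the field of $a$ costs at most $K^2$, so $\xi\ge-K^2$.

Since $\sum_jp_{\{a,j\}}\le2K$, (R2) shows that the conditional expectation of $e^{|\cB|}$ is at most $e^{4K}$. As $\xi$ has conditional mean zero, the conditional expectation of $e^{\lambda\xi}$ is at most $e^{C\lambda^2}$ for $0\le\lambda\le c$. If $|\cC_i|\ge k$, then $|\cD|=k$ after $k$ steps, and so $Z_k\ge k$. Hence
\[
\P(|\cC_i|\ge k)\le e^{\lambda K-\lambda k+C\lambda^2k}.
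\]
A small $\lambda$ gives the claim.
\end{proof}

The next proof combines a disagreement coupling with the induction on ratios of partition functions which is familiar from Dobrushin's treatment of polymer models.

\begin{lemma}\label{lem:gap}
There is $r=r(K)\in(0,1)$ such that $\E\cos(\sum_j\theta_jX_j)>0$ for all $\theta\in[-r,r]^V$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tail} there are $\delta,C_0>0$ with $\E_W(|\cC_i|^2e^{\delta|\cC_i|})\le C_0$ for all $i\in W\subset V$. Choose $r$ with $1-C_0r^2/2\ge e^{-\delta}$. Put $\varphi_W=\E_W\cos(\sum_{j\in W}\theta_jX_j)$ and $\varphi_\emptyset=1$. We show by induction on $|W|$ that
\[
\varphi_W\ge e^{-\delta}\varphi_{W\setminus\{i\}}>0\qquad\text{for all }i\in W.
\]

Let $\omega$ have the random cluster law on $W$. Let $\omega'$ have the same law conditioned on $i$ being isolated; on $W\setminus\{i\}$ this is the random cluster law of $W\setminus\{i\}$. We couple the two as follows. First we reveal the edges at $i$. Then we reveal, one at a time, the remaining edges which touch the part of the $\omega$-cluster of $i$ found so far, using the same uniform random number for both configurations. By (R2) we have $\omega'\le\omega$ on all revealed edges.

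The process ends with the $\omega$-cluster $\cC$ of $i$. All edges from $\cC$ to $W\setminus\cC$ are then closed in both configurations. So on $W\setminus\cC$ both have the random cluster law of $W\setminus\cC$. By (R1),
\[
\varphi_W-\varphi_{W\setminus\{i\}}=\E\Big[\Big(\cos\theta(\cC)-\prod_{\cC'}\cos\theta(\cC')\Big)\,\varphi_{W\setminus\cC}\Big],
\]
where $\cC'$ runs over the $\omega'$-clusters in $\cC\setminus\{i\}$. The inner bracket is at least $-r^2|\cC|^2/2$. The induction hypothesis gives $0<\varphi_{W\setminus\cC}\le e^{\delta|\cC|}\varphi_{W\setminus\{i\}}$. Hence $\varphi_W\ge(1-C_0r^2/2)\,\varphi_{W\setminus\{i\}}$.
\end{proof}

\subsection{Two states}

We fix two different states $\Lambda,\Lambda'$. They have populations $N,N'$, margins $S,S'$ and variances $\sigma^2,\sigma'^2$. We put
\[
\gamma=\E(SS'),\qquad\varphi(s,t)=\E\cos(sS+tS'),
\]
\[
F(s,t)=\E\big(\sin(sS)\sin(tS')\big)=\tfrac12\big(\varphi(s,-t)-\varphi(s,t)\big).
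\]
In statements about $\Lambda$ alone, $\Lambda'$ may be empty. Every error term for $F$ has to carry the factor $\gamma$. For small $s$ and $t$ we achieve this by (HV), which was used to control derivatives of stable polynomials, for a different purpose, in \cite{MSS}.

\begin{lemma}\label{lem:det}
For real $s,t$ with $|s|,|t|\le c$ we have
\begin{align}
\varphi(s,t)&=\varphi(s,0)\,\varphi(0,t)\,\exp\Big(-\gamma st\,\big(1+O(s^2+t^2)\big)\Big),\label{eq:mixed}\\
\frac{d}{ds}\log\varphi(s,0)&=-\sigma^2s\,\big(1+O(s^2)\big).\label{eq:single}
\end{align}
\end{lemma}

\begin{proof}
Consider the polynomial
\[
q(x,y)=\E\prod_{j\in\Lambda}(1+\mathrm i\,xX_j)\prod_{j\in\Lambda'}(1+\mathrm i\,yX_j).
\]
By the symmetry of $\P$ it is real and contains only terms of even total degree. Its terms up to degree two are
\begin{equation}\label{eq:q2}
1-\tfrac12(\sigma^2-N)\,x^2-\gamma\,xy-\tfrac12(\sigma'^2-N')\,y^2 .
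\end{equation}
Moreover,
\begin{equation}\label{eq:tan}
\varphi(s,t)=(\cos s)^N(\cos t)^{N'}q(\tan s,\tan t).
\end{equation}

We let the variables outside $\Lambda\cup\Lambda'$ in (LY) tend to zero. Since $q(0,0)=1$, Hurwitz's theorem shows that $q$ satisfies the hypothesis of (HV). The matrix $A_0$ in (HV) is invertible, again because $q(0,0)=1$. Put
\[
U=\big(A_1^{1/2}\;\;A_2^{1/2}\big),\qquad H=U^{T}A_0^{-1}U=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad D=\begin{pmatrix}x\,\Id&0\\0&y\,\Id\end{pmatrix}.
\]
Then $H$ is symmetric, and
\[
q(x,y)=\det(\Id+A_0^{-1}UDU^T)=\det(\Id+DH).
\]
By Lemma \ref{lem:gap} and \eqref{eq:tan}, $q(x,x)=\det(\Id+xH)$ has no zero in $[-\tan r,\tan r]$. Hence $\|H\|\le L:=\cot r$.

For $|x|,|y|\le1/(4L)$ we expand, with $x_1=x$ and $x_2=y$:
\[
\log q(x,y)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum_{a\in\{1,2\}^k}x_{a_1}\cdots x_{a_k}\,\tr\big(H_{a_1a_2}H_{a_2a_3}\cdots H_{a_ka_1}\big).
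\]
For odd $k$ the inner sum vanishes, because $q$ is even. Comparing the term $k=2$ with \eqref{eq:q2} gives the Hilbert--Schmidt norms
\[
\|H_{12}\|_{HS}^2=\gamma,\qquad\|H_{11}\|_{HS}^2=\sigma^2-N .
\]
The constant words $a$ add up to $\log q(x,0)+\log q(0,y)$. For any other word the product contains both $H_{12}$ and $H_{21}$, so its trace is at most $\gamma L^{k-2}$ in absolute value. Therefore
\begin{align*}
\Big|\log\frac{q(x,y)}{q(x,0)\,q(0,y)}+\gamma xy\Big|&\le\gamma\,|xy|\sum_{k\ge4}2^k\big(L\max(|x|,|y|)\big)^{k-2}\\
&\le C\gamma\,|xy|\,(x^2+y^2).
\end{align*}
With \eqref{eq:tan} this proves \eqref{eq:mixed}. In the same way, $|\tr H_{11}^k|\le(\sigma^2-N)L^{k-2}$ gives
\[
\frac d{dx}\log q(x,0)=-(\sigma^2-N)\,x\,\big(1+O(x^2)\big).
\]
Together with $\frac d{ds}\log(\cos s)^N=-N\tan s$ this proves \eqref{eq:single}.
\end{proof}

For larger $s$ and $t$ we use the isolated voters. Let $I$ and $I'$ be their numbers in $\Lambda$ and $\Lambda'$.

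\begin{lemma}\label{lem:iso}
There is $c_0=c_0(K)>0$ with $\P(I<c_0N)\le Ce^{-cN}$. Moreover, for $0\le s,t\le\pi/2$,
\begin{equation}\label{eq:Ftail}
|F(s,t)|\le C\,\gamma\,st\,e^{-c(Ns^2+N't^2)}.
\end{equation}
\end{lemma}

\begin{proof}
Consider first independent percolation. Let $\iota_i$ be the indicator that $i$ is isolated; its mean is at least $e^{-2K}$. Each edge affects at most two of the $\iota_i$. So Finner's version of H\"older's inequality \cite{Fin} gives, for every $W\subset V$,
\[
\E\prod_{i\in W}e^{-\iota_i}\le\prod_{i\in W}\big(\E\,e^{-2\iota_i}\big)^{1/2}\le e^{-2c_0|W|}
\]
with a suitable $c_0>0$. Hence a set of at least $N-1$ vertices contains fewer than $c_0N$ isolated ones with probability at most $Ce^{-c_0N}$. This event is increasing, so (R2) gives the first claim.

Now let $j\in\Lambda'$. We explore the cluster of $j$ edge by edge, and stop as soon as it reaches a vertex of $\Lambda$. At that moment all revealed edges at the other $N-1$ vertices of $\Lambda$ are closed. By (R2) and the bound just proved,
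\[
\P(j\leftrightarrow\Lambda,\;I<c_0N)\le Ce^{-c_0N}\,\P(j\leftrightarrow\Lambda)\le Ce^{-c_0N}\,\E(SX_j).
\]
Let $Y$ be the number of connected pairs in $\Lambda\times\Lambda'$. Then $\E Y=\gamma$ and $Y\le N\cdot\#\{j\in\Lambda':j\leftrightarrow\Lambda\}$. So $\E(Y;\,I<c_0N)\le CNe^{-c_0N}\gamma$. Since $0\le\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$, we obtain
\begin{equation}\label{eq:Y}
\E\big(Y(\cos s)^{2I}\big)\le C\gamma\,e^{-cNs^2}.
\end{equation}
The same holds with the two states exchanged.

Put $a_\cC=|\cC\cap\Lambda|$ and $a'_\cC=|\cC\cap\Lambda'|$, so that $Y=\sum_\cC a_\cC a'_\cC$. By (R1),
\[
F(s,t)=\tfrac12\,\E\Big(\prod_\cC\cos(sa_\cC-ta'_\cC)-\prod_\cC\cos(sa_\cC+ta'_\cC)\Big).
\]
The isolated voters contribute the factor $(\cos s)^I(\cos t)^{I'}$ to both products. We replace the other factors one by one, using $|\cos(u-v)-\cos(u+v)|\le2|uv|$. This gives
\[
|F(s,t)|\le st\;\E\big(Y(\cos s)^I(\cos t)^{I'}\big).
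\]
The Cauchy--Schwarz inequality and \eqref{eq:Y} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:corr}]
For $s,t\ge0$ put
\[
\tau=s^2+t^2,\qquad Q=\tfrac12(\sigma^2s^2+\sigma'^2t^2),\qquad F_0(s,t)=e^{-Q}\sinh(\gamma st).
\]
The quantity $Q$ is comparable to $Ns^2+N't^2$. By \eqref{eq:var},
\[
Q-\gamma st=\tfrac12\,\E(sS-tS')^2\ge cQ .
\]
In particular $0\le F_0\le\gamma st\,e^{-cQ}$. We claim that
\begin{equation}\label{eq:FF}
|F(s,t)-F_0(s,t)|\le C\,\gamma\,st\,\tau\,e^{-cQ}\qquad(0\le s,t\le\pi/2).
\end{equation}
If $\tau$ is below a small constant, Lemma \ref{lem:det} gives
\[
F=e^{-Q(1+O(\tau))}\cdot\tfrac12\Big(e^{\gamma st(1+O(\tau))}-e^{-\gamma st(1+O(\tau))}\Big).
\]
By the mean value theorem,
\[
|F-F_0|\le C\,\gamma st\,\tau\,(1+Q)\,e^{-Q+\gamma st+C\tau Q},
\]
and \eqref{eq:FF} follows. For the remaining $\tau$ we bound $F$ by \eqref{eq:Ftail} and $F_0$ as above.

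Dividing \eqref{eq:FF} by $t$ and letting $t\to0$, we get
\begin{equation}\label{eq:SF}
\big|\E\big(S'\sin(sS)\big)-\gamma s\,e^{-\sigma^2s^2/2}\big|\le C\gamma s^3e^{-cNs^2}\qquad(0\le s\le\pi/2).
\end{equation}
This remains true for $S'=S$ and $\gamma=\sigma^2$. Indeed, $\E(S\sin(sS))=-\frac d{ds}\varphi(s,0)$. For $s$ below a small constant $s_0$ the bound follows from \eqref{eq:single}. For $s\ge s_0$ we differentiate the product in (R1). By Lemma \ref{lem:iso} the result is at most $N\,\E(\cos s_0)^{I-1}\le Ce^{-cN}$ in absolute value, which suffices.

Let $k(s)=1/\sin s$ if $N$ is odd, and $k(s)=\cot s$ if $N$ is even, for $0<s\le\pi/2$. Put $k(s)=0$ for $s>\pi/2$. The integral of the Dirichlet kernel gives
\[
\sgn S=\frac2\pi\int_0^\infty\sin(sS)\,k(s)\,ds ,
\]
with $\sgn0=0$. For all $s>0$ we have $|sk(s)|\le C$ and $|sk(s)-1|\le Cs^2$. The coins which break ties do not contribute to the expectations we need. Using the formula for both states, together with \eqref{eq:FF}, we find
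\[
\E(\sgn S\,\sgn S')=\frac4{\pi^2}\int_0^\infty\!\!\!\int_0^\infty\frac{F_0(s,t)}{st}\,ds\,dt+O\Big(\gamma\int_0^\infty\!\!\!\int_0^\infty\tau\,e^{-cQ}\,ds\,dt\Big).
\]
With $\rho=\gamma/(\sigma\sigma')$, the error is $O(\rho\,(1/N+1/N'))$. After rescaling, the first double integral depends only on $\rho$. It vanishes at $\rho=0$, and its derivative in $\rho$ is
\[
\int_0^\infty\!\!\!\int_0^\infty e^{-(s^2+t^2)/2}\cosh(\rho st)\,ds\,dt=\frac{\pi}{2\sqrt{1-\rho^2}} .
\]
This proves \eqref{eq:cc} for $\mu\ne\nu$. For $\mu=\nu$ it is trivial. In the same way \eqref{eq:SF} gives
\[
\E(S'\sgn S)=\frac{2\gamma}\pi\int_0^\infty e^{-\sigma^2s^2/2}\,ds+O(\gamma N^{-3/2})=\sqrt{\frac2\pi}\;\frac\gamma\sigma\,\Big(1+O\Big(\frac1N\Big)\Big),
\]
also for $S'=S$. This is \eqref{eq:cs}.
\end{proof}

\subsection{The fair weights}

\begin{lemma}\label{lem:A}
We have $m_\nu\ge c\sigma_\nu$ for all $\nu$, and $u^TAu\ge c\|u\|^2$ for all $u\in\mathbb R^M$.
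\end{lemma}

\begin{proof}
Let $T_\nu$ be the sum of the votes of the isolated voters in $\Lambda_\nu$, and let $U_\nu=S_\nu-T_\nu$. Given $\omega$, these two variables are independent and symmetric. Averaging over the sign of $U_\nu$ gives
\[
m_\nu\ge\E|T_\nu|\ge\E(\chi_\nu T_\nu)\ge\E\big(|T_\nu|;\,|T_\nu|>|U_\nu|\big).
\]

The last expression is at least $c\sqrt{N_\nu}$. To see this, let first $N_\nu\ge N_0$ for a large $N_0=N_0(K)$. We have $\E U_\nu^2\le KN_\nu$. So, by Lemma \ref{lem:iso}, with probability at least $\frac12$ we have $|U_\nu|\le2\sqrt{KN_\nu}$ and at least $c_0N_\nu$ isolated voters in the state. Given such $\omega$ and $U_\nu$, the central limit theorem for fair signs shows that $|T_\nu|>2\sqrt{KN_\nu}$ with probability at least $c$. If $N_\nu<N_0$, all voters of the state are isolated and vote $+1$ with probability at least $(e^{-2K}/2)^{N_0}$.

This proves the first claim. Now let $T=\sum_\nu u_\nu T_\nu/\sqrt{N_\nu}$. For $\mu\ne\nu$ we have $\E(\chi_\mu T_\nu)=\E(T_\mu T_\nu)=0$ by (R1). Hence $\E T^2\le\|u\|^2$ and $\E(T\sum_\nu u_\nu\chi_\nu)\ge c\|u\|^2$. The Cauchy--Schwarz inequality gives the second claim.
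\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put
\[
R=(\rho_{\mu\nu}),\qquad A^0=\big(\tfrac2\pi\arcsin\rho_{\mu\nu}\big),\qquad b^0_\nu=\sqrt{2/\pi}\,\sum_\mu\rho_{\nu\mu}\sigma_\mu .
\]
Then \eqref{eq:g} reads $A^0g=b^0$. By \eqref{eq:var} the spectrum of $R$ lies in $[c,K]$. The Taylor coefficients of $\arcsin$ are nonnegative, so $A^0-\frac2\pi R$ is positive semidefinite by Schur's product theorem. Thus $g$ is unique. By Lemma \ref{lem:A}, $w$ is unique and $\|A^{-1}\|\le C$. Since $0\le A^0\le R$ entrywise, we also have $\|A^0\|\le K$.

(1) By Theorem \ref{th:corr} we have, entry by entry,
\begin{equation}\label{eq:entry}
|A-A^0|\le\frac Cn\,A^0,\qquad|b-b^0|\le\frac Cn\,b^0 .
\end{equation}
Hence $\|A-A^0\|\le C/n$ and $\|b-b^0\|\le C\|g\|/n$. The claim follows from $A(w-g)=(b-b^0)+(A^0-A)g$.

(2) Let $m=(m_1,\dots,m_M)$. The $\nu$-th entry of $A(w-m)$ is
\[
\sum_{\mu\ne\nu}\big(\E(\chi_\nu S_\mu)-A_{\nu\mu}m_\mu\big).
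\]
By Theorem \ref{th:corr} and Lemma \ref{lem:A}, its absolute value is at most
\[
C\sum_{\mu\ne\nu}\rho_{\nu\mu}\sigma_\mu=C\eta_\nu\sigma_\nu\le C\eta_\nu m_\nu .
\]
Now use $\|A^{-1}\|\le C$.

(3) We use the form \eqref{eq:eps} of the system. By Theorem \ref{th:corr} and Lemma \ref{lem:A},
\begin{equation}\label{eq:ab}
\alpha_\nu=\eta_\nu\Big(1+O\Big(\frac1n\Big)\Big),\qquad B_{\nu\mu}=\frac2\pi\arcsin(\rho_{\nu\mu})\,\frac{\sigma_\mu}{\sigma_\nu}\Big(1+O\Big(\frac1n\Big)\Big).
\end{equation}
Let $C_1$ bound both implied constants. Assume $(1-\eta)n\ge4C_1$ and put $\bar\eta=\eta\,(1+C_1/n)$. Since $\frac2\pi\arcsin\rho\le\rho$, we get
\[
B_{\nu\mu}\ge0,\qquad\alpha_\nu,\beta_\nu\le\bar\eta,\qquad\beta_\nu-\alpha_\nu\le\frac{2C_1\eta}n,\qquad1-\bar\eta\ge\frac34(1-\eta)\ge\frac{3C_1}n .
\]
So $|\alpha_\nu-\beta_\nu|/(1-\beta_\nu)$ is at most $\alpha_\nu$ if $\alpha_\nu\ge\beta_\nu$, and at most $\frac23\eta$ otherwise. Lemma \ref{lem:dom} gives $\max_\nu|\eps_\nu|\le\bar\eta$. This proves $\frac12(1-\eta)m_\nu\le w_\nu\le2m_\nu$.

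Lemma \ref{lem:dom} also gives $|\eps_\nu-(\alpha_\nu-\beta_\nu)|\le C\eta_\nu\eta$. For $\mu\ne\nu$ we have $\rho_{\mu\nu}^2\le\eta_\mu\eta_\nu\le\eta^2$. Hence \eqref{eq:ab} yields
\[
\beta_\nu=\tfrac2\pi\,\eta_\nu\,\big(1+O(\eta^2+1/n)\big),
\]
and \eqref{eq:first} follows.

Finally, $A^0(w-g)=(b-b^0)+(A^0-A)w$. By \eqref{eq:entry} and $|w_\mu|\le2\sigma_\mu$, the $\nu$-th entry of the right side is at most $C\sigma_\nu/n$ in absolute value. We have $A^0_{\nu\nu}=1$ and $\sum_{\mu\ne\nu}A^0_{\nu\mu}\sigma_\mu\le\eta\sigma_\nu$. At an index which maximizes $|w_\nu-g_\nu|/\sigma_\nu$ this gives $(1-\eta)|w_\nu-g_\nu|\le C\sigma_\nu/n$, which is the remaining bound.
\end{proof}

\section{Appendix 3: Proofs for Section \ref{sec:sqrt}}\label{app3}

\begin{proof}[Proof of Theorem \ref{th:lattice}]
Let $G(x)$ be the two-point function of the infinite lattice. It decays exponentially \cite{ABF}, its sum is $\kappa$, and $\E(X_iX_j)\le G(i-j)$. For $x\in\Z^d$, at most $|x|_1\,|\partial\Lambda_\nu|$ sites $i\in\Lambda_\nu$ have $i+x\notin\Lambda_\nu$. Hence
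\begin{equation}\label{eq:border}
\Gamma_\nu\le\sum_{i\in\Lambda_\nu,\,j\notin\Lambda_\nu}G(i-j)\le C\,|\partial\Lambda_\nu| .
\end{equation}
Lebowitz' inequality \cite{Leb} states that
\[
\frac{\partial}{\partial J_{kl}}\E(X_iX_j)\le\E(X_iX_k)\,\E(X_jX_l)+\E(X_iX_l)\,\E(X_jX_k).
\]
In a large box we raise the couplings on the edges leaving $\Lambda_\nu$ from $0$ to $J$, and then let the box grow. This gives
\[
\sum_{i,j\in\Lambda_\nu}G(i-j)-2J\kappa^2|\partial\Lambda_\nu|\le\E_{\Lambda_\nu}(S_\nu^2)\le\sigma_\nu^2\le\kappa N_\nu .
\]
With \eqref{eq:border} we obtain $\sigma_\nu^2=\kappa N_\nu+O(|\partial\Lambda_\nu|)$ and $\eta_\nu\le C|\partial\Lambda_\nu|/N_\nu$.

Since $|\partial\Lambda_\nu|\ge1$, the hypothesis gives $n\ge1/c$. For small $c$ it also gives $\eta\le\frac12$. So Theorem \ref{th:main}(3) applies and yields $w_\nu=m_\nu(1+O(\eta_\nu))$. The claim follows from \eqref{eq:m}.
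\end{proof}

\begin{proof}[Proof of Theorem \ref{th:half}]
(1) By Example (a) we have $\sum_{j\ne i}\E(X_iX_j)\le J/(1-J)$. Hence $\eta\le J/(1-J)<1$. Apply Theorem \ref{th:main}(3) and Lemma \ref{lem:A}.

(2) We label the states $0,1,\dots,L$. Let $R$ be the covariance matrix of the variables $Y_0$ and $\frac12Y_0+\frac{\sqrt3}2Y_k$, $1\le k\le L$, where the $Y_k$ are independent standard Gaussians. Thus $R$ has diagonal $1$, and $R_{0k}=\frac12$, $R_{kl}=\frac14$ for distinct $k,l\ge1$. The off-diagonal entries of $R^{-1}$ are $-\frac23$ in row and column $0$, and vanish otherwise. For small $\lambda>0$ the matrix $\widetilde J=\Id-\lambda R^{-1}$ is therefore positive definite, has nonnegative entries, and satisfies $\|\widetilde J\|<1$.

Let $v=(1,u,\dots,u)$ be the positive eigenvector of $R$, with eigenvalue $\vartheta$. The eigenvalue equation gives $Lu^2=1+(L-1)u/2$, so $u\to\frac12$ as $L\to\infty$. Since $\arcsin\frac14<\frac12\arcsin\frac12$, we can fix $L$ such that $u<1$ and
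\begin{equation}\label{eq:neg}
\frac\pi2+(L-1)\arcsin\frac14-Lu\arcsin\frac12<0 .
\end{equation}

Take the network of Example (c) with $N_\nu=\lceil\ell v_\nu^2\rceil$, and let $\ell\to\infty$. State $0$ is the largest. For $i\in\Lambda_\nu$ we have
\[
\sum_jJ_{ij}\to(\widetilde Jv)_\nu/v_\nu=1-\lambda/\vartheta .
\]
So $J=1-\lambda/(2\vartheta)$ is admissible for large $\ell$.

Put $y=(S_\nu/\sqrt{N_\nu})_\nu$. With respect to independent voters, $\P$ has a density proportional to $\exp(\frac12y^T\widetilde Jy)$. For independent voters $y$ tends to a standard Gaussian vector, and $\E\exp(\frac a2\|y\|^2)$ stays bounded for every $a<1$. By uniform integrability, the covariance matrix of $y$ under $\P$ tends to $(\Id-\widetilde J)^{-1}=R/\lambda$. So $\rho_{\mu\nu}\to R_{\mu\nu}$ and $\sigma_\nu/\sqrt\ell\to v_\nu/\sqrt\lambda$.

By Theorem \ref{th:main}(1) and $Rv=\vartheta v$, the vector $w/\sqrt\ell$ tends to a positive multiple of the solution $z$ of $\sum_\mu\arcsin(R_{\nu\mu})z_\mu=v_\nu$. By symmetry $z_1=\dots=z_L$, and
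\[
\frac\pi2\,z_0+L\arcsin\Big(\frac12\Big)z_1=1,\qquad\arcsin\Big(\frac12\Big)z_0+\Big(\frac\pi2+(L-1)\arcsin\frac14\Big)z_1=u .
\]
The determinant of this system is positive, because the matrix $(\arcsin R_{\mu\nu})$ is positive definite. By Cramer's rule $z_0$ has the sign of the left side of \eqref{eq:neg}. Hence $w_0<0$ for large $\ell$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABF} M. Aizenman, D. J. Barsky, R. Fern\'andez, \emph{The phase transition in a general class of Ising-type models is sharp}, J. Stat. Phys. 47 (1987).

\bibitem{BB} J. Borcea, P. Br\"and\'en, \emph{Multivariate P\'olya--Schur classification problems in the Weyl algebra}, Proc. London Math. Soc. 101 (2010).

\bibitem{FM} D. S. Felsenthal, M. Machover, \emph{The Measurement of Voting Power}, Edward Elgar, 1998.

\bibitem{Fin} H. Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab. 20 (1992).

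\bibitem{FV} S. Friedli, Y. Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.

\bibitem{GP} T. M. Garoni, A. Perez, \emph{Berry--Esseen bounds for high-temperature Ising models}, arXiv:2610.25746.

\bibitem{GHS} R. B. Griffiths, C. A. Hurst, S. Sherman, \emph{Concavity of magnetization of an Ising ferromagnet in a positive external field}, J. Math. Phys. 11 (1970).

\bibitem{G2} G. R. Grimmett, \emph{The Random-Cluster Model}, Springer, 2006.

\bibitem{G1} G. R. Grimmett, \emph{On influence and compromise in two-tier voting systems}, arXiv:1804.01571.

\bibitem{HV} J. W. Helton, V. Vinnikov, \emph{Linear matrix inequality representation of sets}, Comm. Pure Appl. Math. 60 (2007).

\bibitem{Hut} T. Hutchcroft, \emph{New critical exponent inequalities for percolation and the random cluster model}, Probab. Math. Phys. 1 (2020).

\bibitem{K} W. Kirsch, \emph{On Penrose's square-root law and beyond}, Homo Oeconomicus 24 (2007); arXiv:math/0611418.

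\bibitem{KL} W. Kirsch, J. Langner, \emph{The fate of the square root law for correlated voting}, arXiv:1210.4758.

\bibitem{KT1} W. Kirsch, G. Toth, \emph{Collective bias models in two-tier voting systems and the democracy deficit}, arXiv:2102.12704.

\bibitem{KT2} W. Kirsch, G. Toth, \emph{Optimal weights in a two-tier voting system with mean-field voters}, arXiv:2111.08636.

\bibitem{Leb} J. L. Lebowitz, \emph{GHS and other inequalities}, Comm. Math. Phys. 35 (1974).

\bibitem{LY} T. D. Lee, C. N. Yang, \emph{Statistical theory of equations of state and phase transitions II}, Phys. Rev. 87 (1952).

\bibitem{MSS} A. Marcus, D. Spielman, N. Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. 182 (2015).

\bibitem{New} C. M. Newman, \emph{Normal fluctuations and the FKG inequalities}, Comm. Math. Phys. 74 (1980).

\bibitem{Ott} S. Ott, \emph{Weak mixing and analyticity of the pressure in the Ising model}, Comm. Math. Phys. 377 (2020).

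\bibitem{Pen} L. S. Penrose, \emph{The elementary statistics of majority voting}, J. Roy. Statist. Soc. 109 (1946).

\end{thebibliography}

\end{document}
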